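\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\hbH}{\widehat{\mathbf{H}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dto}{\xrightarrow{\;d\;}}
\newcommand{\VIF}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

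\begin{document}

\title[Sharp plug-in inference for multi-mixed fBm]{Sharp plug-in inference for multi-mixed fractional Brownian motion, from a fixed mesh to infill sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider confidence intervals for the process $Z(t)=\theta t+\sum_{r=1}^m\alpha_rB^{H_r}(t)$, sampled at $N$ times with mesh $h$, when the noise parameters are estimated by maximum likelihood. Al-Harby and Mliki proved that the plug-in Student interval for $\theta$ is asymptotically equivalent to the oracle interval if $h$ is fixed, $m$ is known, the scales are equal, and the Hurst indices are separated and exceed $1/2$. We show that none of these conditions is needed. If $m\le M$ and the parameters lie in compact ranges, the error is uniformly of order at most $T^{-1/2}\log^{2M-1}T$ as $T=Nh\to\infty$, and for a fixed mesh this order is optimal. In their common-scale model we find the optimal order for every mesh, including infill sampling. The plug-in interval attains it and matches the oracle whenever $T\to\infty$ or $H_m-H_1\le1/4$; in the remaining case no estimator does so on any open set of parameters. Finally, we obtain the limit law of the scale estimator as $h\to0$ and prove that the corrected scale interval keeps its level, even when some indices cannot be estimated consistently.
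\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $B^H$ denote fractional Brownian motion (fBm) of index $H\in(0,1)$, the centred Gaussian process that starts at zero and whose increments over a time $t$ have variance $t^{2H}$ \cite{MVN}. Sums of independent fBms allow different scaling laws on different time scales. They include the mixed fBm of \cite{Cheridito} and are called multi-mixed fBms in \cite{MAS}. The model of this paper is
\begin{equation}\label{eq:model}
Z(t)=\theta t+\sum_{r=1}^m\alpha_rB^{H_r}(t),
\end{equation}
where the fBms are independent and $H_1\le\dots\le H_m$. The data are $Z(h),Z(2h),\dots,Z(Nh)$, and $T=Nh$ is the horizon.

If the covariance of the noise is known up to a factor, generalized least squares (GLS) gives the best unbiased estimator of $\theta$ and an exact Student interval; see \cite{Adenstedt,MRS}. We call these the oracle estimator and the oracle interval. In practice the noise parameters have to be estimated, and one asks how close the resulting plug-in interval is to the oracle one.

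Al-Harby and Mliki \cite{AM} answer this question when the mesh $h$ is fixed, $m$ is known, the scales have a common value $\alpha$, and the Hurst vector lies in a compact subset of $\{1/2<H_1<\dots<H_m<1\}$. Their Theorem~5.2 states that the plug-in drift estimator is asymptotically equivalent to the oracle one and that the plug-in Student interval has the right asymptotic level. Their Theorem~5.4 shows that the chi-square interval for $\alpha^2$ has to be widened by an inflation factor $\VIF$. They list component-specific scales, infill sampling and an unknown $m$ as open questions. Their proofs rest on the likelihood theory of \cite{LRR}, which concerns a fixed stationary model with a nonsingular information matrix. Joint maximum likelihood estimation of the mean and the spectral parameters in a fixed stationary model is treated in \cite{TYZ}.

For $h\to0$, local asymptotic normality is proved for one fBm in \cite{BF} and for an fBm plus a Brownian motion in \cite{CS,CSXZ}, and estimators for general mixtures are constructed in \cite{MP}. Chong and Mies \cite{CM} give a general theory for centred Gaussian arrays and point out that it applies to mixtures of fBms. It produces an efficient root of the likelihood equations when all parameters can be estimated at polynomial rates and the rescaled information has a nonsingular limit. Two features of \eqref{eq:model} fall outside such a theory. The information is singular when indices coincide or $m$ is overstated. Moreover, on a bounded horizon, a component whose index exceeds $H_1$ by more than $1/4$ does not change the measure class of the process \cite{Cheridito,vZ}, so its index cannot be estimated consistently, although it affects the oracle.

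We prove the following results for the estimator of \cite{AM}, the global maximizer of the likelihood.
\begin{enumerate}
\item Estimation of the covariance (Theorem~\ref{thm:mle}). The relative error of the fitted covariance matrix, in Hilbert--Schmidt norm, has a tail bound that does not depend on $N$, $h$ or the true parameter. No identifiability or separation is assumed.
\item The drift in the general model (Theorem~\ref{thm:uniform}). Let the scales be unequal, the indices arbitrary in a compact subset of $(0,1)$, and $m\le M$ unknown. The distance between the plug-in and oracle intervals, and the coverage error, are uniformly $O\bigl(T^{-1/2}\log^{2M-1}(2+T)\bigr)$. For a fixed mesh no procedure comes closer to the oracle, not even by a power of the logarithm.
\item The drift under a common scale (Theorem~\ref{thm:sharp}). For $m\ge2$ and every mesh, the plug-in interval approaches the oracle at the rate
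$$
\log(2+T)\,\Bigl(T+T\int_{h\wedge1}^1t^{4(H_m-H_1)-2}\log^2t\,dt\Bigr)^{-1/2},
$$
and this rate is locally minimax. It tends to zero if and only if $T\to\infty$ or $H_m-H_1\le1/4$.
\item The scale (Theorem~\ref{thm:scale}). As $h\to0$, the estimator of $\alpha^2$ is asymptotically normal at the rate $\sqrt N/|\log h|$. Its variance involves exactly the indices below $H_1+1/4$. The coverage of the chi-square interval tends to $0$, and that of the corrected interval of \cite{AM} tends to the nominal level.
\end{enumerate}

The main tools are a two-sided comparison between covariance matrices and variance functions (Proposition~\ref{prop:norms}) and an entropy bound that is free of $N$ (Proposition~\ref{prop:entropy}). Several ingredients are classical. These are the use of Christoffel functions for Toeplitz forms \cite{GS}, the control of a likelihood by entropy and Hellinger-type integrals \cite{WS}, the location of atoms by nonnegative polynomials \cite{WY}, and the independence of the GLS estimator from translation invariant statistics \cite{KH}. Inequality \eqref{eq:nik} is a Nikolskii-type inequality for exponential sums; see \cite{BE} for versions that do not depend on the exponents.

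Section~\ref{sec:model} contains the notation and the matrix estimates. Section~\ref{sec:mle} deals with the maximum likelihood estimator and Section~\ref{sec:plugin} with the intervals. Section~\ref{sec:concl} discusses what is left open.

\section{Model, spectral estimates and oracle inference}\label{sec:model}

\subsection{The observations}
We fix an integer $M\ge1$ and numbers $0<H_-<H_+<1$, $0<a_1<a_2$ and $0<\tau<1$. The next assumption is in force in the whole paper.

\begin{assumption}\label{ass:main}
In \eqref{eq:model}, $1\le m\le M$, $H_r\in[H_-,H_+]$ and $\alpha_r^2\in[a_1,a_2]$. The design satisfies $N\ge8M$, $h\le1/\tau$ and $T=Nh\ge\tau$.
\end{assumption}

Thus $h$ may be fixed, of order $1/N$, or anything in between. Unless stated otherwise, the positive constants $c$ and $K$ depend only on $M,H_\pm,a_1,a_2,\tau$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Ky$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\HS}$ the Hilbert--Schmidt norm.

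We encode the noise by the measure $\mu=\sum_r\alpha_r^2\delta_{H_r}$. The set $\cM$ of all measures allowed by Assumption~\ref{ass:main} is weakly compact. Put $L=2M$, and call a signed measure on $[H_-,H_+]$ \emph{sparse} if it is carried by at most $L$ points. Differences of elements of $\cM$ are sparse.

Let $e_\lambda=(e^{ik\lambda})_{1\le k\le N}$, and let $\cT(G)=\int_{-\pi}^\pi e_\lambda e_\lambda^*G(\lambda)\,d\lambda$ be the Toeplitz matrix of a real, even, integrable function $G$. Let $f_H$ be the spectral density of the covariance sequence $\gamma_H(k)=\frac12(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H})$, and put $C_H=h^{2H}\cT(f_H)$. For sparse $\nu$ define
$$
\Sigma_\nu=\int C_H\,\nu(dH),\qquad F_\nu=\int h^{2H}f_H\,\nu(dH),\qquad v_\nu(t)=\int t^{2H}\,\nu(dH).
$$
The vector $X$ of the $N$ increments of $Z$ has the law $N(\theta h\one,\Sigma_\mu)$, and $v_\mu(t)$ is the variance of $Z(t)$. We measure perturbations of $\mu\in\cM$ by
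$$
\|\nu\|_\mu^2=\int_h^T\Bigl(\frac{v_\nu(t)}{v_\mu(t)}\Bigr)^2\,\frac{T\,dt}{t^2}\qquad\text{and}\qquad E_\mu(\nu)=\Sigma_\mu^{-1/2}\Sigma_\nu\Sigma_\mu^{-1/2}.
$$

\subsection{Spectral estimates}
For sparse $\nu$ put $[\nu]=\max_{0\le k<L}|\int H^k\,d\nu|$. The constants in the next lemma do not depend on the distances between the atoms.

\begin{lemma}\label{lem:sparse}
Let $\nu$ be sparse and let $\phi$ be smooth.
\begin{enumerate}
\item[(a)] $|\int\phi\,d\nu|\le K[\nu]\max_{k<L}\sup|\phi^{(k)}|$, where the supremum is over the convex hull of the atoms. In particular $[\phi\nu]\le K_\phi[\nu]$.
\item[(b)] A sequence of sparse measures with $[\nu_n]$ bounded has a subsequence that converges, on smooth functions, to a finite linear combination of functionals $\phi\mapsto\phi^{(j)}(y)$, where each $y$ is a limit of atoms.
\item[(c)] $[\nu]\asymp\max_{i=1,\dots,L}|v_\nu(i)|\asymp\|v_\nu\|_{L^2[1,2]}$.
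\end{enumerate}
\end{lemma}

\begin{proof}
List the atoms as $y_1,\dots,y_L$, with repetitions if there are fewer than $L$. Newton's interpolation formula gives, in terms of divided differences,
$$
\int\phi\,d\nu=\sum_{k=1}^Lb_k\,\phi[y_1,\dots,y_k],\qquad b_k=\int\prod_{j<k}(H-y_j)\,d\nu .
$$
The vector $b$ is obtained from the moments by a unitriangular matrix with bounded entries, so $|b|\asymp[\nu]$. This proves (a). Part (b) follows by taking a subsequence along which $b$ and the $y_j$ converge.

The upper bounds for $v_\nu$ in (c) follow from (a). If a lower bound failed along a sequence with $[\nu_n]=1$, the limit in (b) would be nonzero. Then $v_{\nu_n}(e^s)$ would converge locally uniformly to a nonzero function $\sum_yP_y(s)e^{2ys}$, with polynomials satisfying $\sum_y(1+\deg P_y)\le L$. By Rolle's theorem such a function has at most $L-1$ real zeros, which is a contradiction.
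\end{proof}

Put $n_\nu(t)=[t^{2H}\nu]$ and $\rho(t)=n_\nu(t)/v_\mu(t)$. By Lemma~\ref{lem:sparse}, $\rho(t)\asymp\rho(t')$ whenever $t\asymp t'$, and $n_\nu(t)^2\asymp t^{-1}\int_t^{2t}v_\nu^2$. Covering $[h,T]$ by subintervals $[t,2t]$ with bounded overlap, we get
\begin{equation}\label{eq:rho}
\sup_{[h,T]}\rho\asymp\sup_{[h,T]}\frac{|v_\nu|}{v_\mu},\qquad\int_h^T\rho(t)^2\,\frac{T\,dt}{t^2}\asymp\|\nu\|_\mu^2 .
\end{equation}
The point $t_0=\max\{h,\tau\}$ lies in $[h,T]$ and $t_0\asymp1$. Hence
\begin{equation}\label{eq:local}
\rho(t)\le K\|\nu\|_\mu\sqrt{t/T}\quad(h\le t\le T),\qquad[\nu]\le K\|\nu\|_\mu/\sqrt T,\qquad\|\phi\nu\|_\mu\le K_\phi\|\nu\|_\mu .
\end{equation}

By \cite[Proposition~2.1]{Beran}, $f_H(\lambda)=|\lambda|^{1-2H}\chi_\lambda(H)$ with
\begin{equation}\label{eq:chi}
\chi_\lambda(H)=\frac{\Gamma(2H+1)\sin(\pi H)}{2\pi}\cdot\frac{2(1-\cos\lambda)}{\lambda^2}\sum_{j\in\mathbb Z}\Bigl|\frac{\lambda}{\lambda+2\pi j}\Bigr|^{2H+1}.
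\end{equation}
For $H$ in a compact subset of $(0,1)$ and $0<|\lambda|\le\pi$, the function $\chi_\lambda$ is bounded away from zero, and it is bounded together with each of its derivatives in $H$.

Fix $\mu\in\cM$ and write $F=F_\mu$, $\Sigma=\Sigma_\mu$ and $\kappa(\lambda)=e_\lambda^*\Sigma^{-1}e_\lambda$. For a symbol $G$ put
$$
A(G)=\Sigma^{-1/2}\cT(G)\Sigma^{-1/2},\qquad\phi_G=\frac GF\,1_{\{|\lambda|>1/N\}},\qquad\omega_G=\int_{|\lambda|\le1/N}|G|\kappa\,d\lambda .
$$
Let $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([-\pi,\pi],d\lambda/2\pi)$, and let $\mathcal F_N$ be the Fej\'er kernel with integral one.

\begin{lemma}\label{lem:spec}
The following bounds hold.
\begin{enumerate}
\item[(a)] $x^*\Sigma^{-1}x\le(2\pi)^{-2}\int|e_\lambda^*x|^2F^{-1}d\lambda$ for $x\in\mathbb C^N$, and
$$
\kappa(\lambda)\le\frac N{2\pi}(\mathcal F_N*F^{-1})(\lambda)\le\frac{KN}{F(|\lambda|\vee N^{-1})}.
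$$
\item[(b)] $\|A(G)\|\le\sup|\phi_G|+\omega_G$ and $\|A(G)\|_{\HS}\le K\sqrt N\|\phi_G\|_2+\omega_G$.
\item[(c)] If $G=F_\nu$ with $\nu$ sparse, then $\sup|\phi_G|\le K\sup_{[h,T]}\rho$, $\sqrt N\|\phi_G\|_2\le K\|\nu\|_\mu$ and $\omega_G\le K\rho(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Parseval's identity and the Cauchy--Schwarz inequality,
$$
|x^*y|^2\le(2\pi)^{-2}\,y^*\Sigma y\int|e_\lambda^*x|^2F^{-1}\,d\lambda .
$$
Take $y=\Sigma^{-1}x$, and then let $x$ be an exponential vector; this gives the first two inequalities. Put $\lambda'=|\lambda|\vee N^{-1}$. Since $\mathcal F_N(u)\le KN(1+N|u|)^{-2}$, we have $(\mathcal F_N*|\cdot|^a)(\lambda)\le K\lambda'^a$ for $a$ in a compact subset of $(-1,1)$. For $a\ge0$ this follows from $|\lambda-u|^a\le|\lambda|^a+|u|^a$. For $a<0$ it follows from $\mathcal F_N(\lambda-u)\le K/\lambda'$ on $|u|\le\lambda'/2$. Now bound $F$ from below by the component that is largest at $\lambda'$.

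(b) The map $(Ux)(\lambda)=F(\lambda)^{1/2}e_\lambda^*\Sigma^{-1/2}x$ is an isometry from $\mathbb C^N$ into $L^2(d\lambda)$. Identifying functions with multiplication operators, we have
\begin{equation}\label{eq:U}
A(\phi F)=U^*\phi U,\qquad\|\phi U\|_{\HS}^2=\int\phi^2\kappa F\,d\lambda .
\end{equation}
With (a), this bounds $A(\phi_GF)$. The rest of $A(G)$ is an integral of rank-one matrices and has trace norm at most $\omega_G$.

(c) We have $F_\nu(\lambda)=|\lambda|\int(h/|\lambda|)^{2H}\chi_\lambda(H)\,d\nu$. Hence $F(\lambda)\asymp|\lambda|v_\mu(h/|\lambda|)$, and Lemma~\ref{lem:sparse}(a) gives $|F_\nu(\lambda)|/F(\lambda)\le K\rho(h/|\lambda|)$. The substitution $t=h/|\lambda|$ and \eqref{eq:rho} give the first two bounds. For $|\lambda|\le1/N$, Lemma~\ref{lem:sparse}(a) applied to $T^{2H}\nu$ gives
$$
|F_\nu(\lambda)|\le K|\lambda|\,n_\nu(T)\,|N\lambda|^{-2H_+}\bigl(1+\bigl|\log|N\lambda|\bigr|\bigr)^{L}.
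$$
The integral of this bound is at most $Kn_\nu(T)/N^2$, while $\kappa\le KN^2/v_\mu(T)$ in this range by (a).
\end{proof}

\begin{proposition}\label{prop:norms}
For $\mu\in\cM$ and sparse $\nu$,
$$
\|E_\mu(\nu)\|\asymp\sup_{h\le t\le T}\frac{|v_\nu(t)|}{v_\mu(t)},\qquad\|E_\mu(\nu)\|_{\HS}\asymp\|\nu\|_\mu .
$$
\end{proposition}

\begin{proof}
Write $E=E_\mu(\nu)=A(F_\nu)$. The upper bounds follow from Lemma~\ref{lem:spec}, \eqref{eq:rho} and \eqref{eq:local}. Testing $\Sigma_\nu$ and $\Sigma_\mu$ on the indicator of $\{1,\dots,k\}$ gives $|v_\nu(kh)|\le\|E\|v_\mu(kh)$ for $k\le N$. By Lemma~\ref{lem:sparse}(c), $\rho(kh)\le K\|E\|$ for $k\le N/L$, and therefore $\rho\le K\|E\|$ on $[h,T]$.

For the last bound we use Haar vectors. For $1\le l\le\lfloor N/2k\rfloor$ let $y_{k,l}$ equal $1$ on the first half of the $l$th block of length $2k$, $-1$ on its second half, and $0$ elsewhere. By self-similarity,
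\begin{equation}\label{eq:haar}
y_{k,l}^\top C_Hy_{k,l'}=(kh)^{2H}g_H(l-l'),\qquad g_H(0)=4-4^H,\qquad\sum_l|g_H(l)|\le K,
\end{equation}
because $g_H(l)=2\gamma_H(2l)-\gamma_H(2l+1)-\gamma_H(2l-1)=O(|l|^{2H-4})$. This holds uniformly on compact subsets of $(0,1)$.

Fix $i\le L$ and let $k_j=i2^j$, where $1\le2^j\le N/2L$. Put $x_j=\sum_lb_{jl}y_{k_j,l}$, and fix a small $a>0$. Since $f_H^2\le Kf_{H+a}f_{H-a}$, for $j\le j'$ we have
$$
|x_j^\top C_Hx_{j'}|\le K(x_j^\top C_{H+a}x_j)^{1/2}(x_{j'}^\top C_{H-a}x_{j'})^{1/2}\le K2^{-a(j'-j)}(k_jh)^H(k_{j'}h)^H|b_j||b_{j'}| .
$$
Summing, we see that $x=\sum_jx_j$ satisfies $x^\top\Sigma x\le K\sum_jv_\mu(k_jh)|b_j|^2$. Thus the matrix $Y$ with columns $\Sigma^{1/2}y_{k_j,l}/v_\mu(k_jh)^{1/2}$ has norm at most $K$. Keeping only the diagonal of $Y^\top EY$, we obtain, with $\phi(H)=4-4^H$,
$$
K\|E\|_{\HS}^2\ge\sum_j\Bigl\lfloor\frac N{2k_j}\Bigr\rfloor\Bigl(\frac{v_{\phi\nu}(i2^jh)}{v_\mu(i2^jh)}\Bigr)^2 .
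$$
Now sum over $i\le L$, apply Lemma~\ref{lem:sparse}(c), and apply Lemma~\ref{lem:sparse}(a) to the multiplier $1/\phi$. This gives $K\|E\|_{\HS}^2\ge\sum_jN2^{-j}\rho(2^jh)^2$, and the last sum is comparable to $\|\nu\|_\mu^2$ by \eqref{eq:rho}.
\end{proof}

\subsection{Oracle inference}
For $\mu\in\cM$ put $V_\mu=(\one^\top\Sigma_\mu^{-1}\one)^{-1}$, $w_\mu=V_\mu\Sigma_\mu^{-1}\one$, $\sigma_\mu^2=V_\mu/h^2$ and
$$
\hat\theta(\mu)=\frac{w_\mu^\top X}h,\qquad s(\mu)^2=\frac{\sigma_\mu^2}{N-1}\min_{b\in\mathbb R}(X-b\one)^\top\Sigma_\mu^{-1}(X-b\one).
$$
The Student interval is $I(\mu)=[\hat\theta(\mu)\mp t_{N-1,1-\beta/2}\,s(\mu)]$. It does not change when $\mu$ is multiplied by a constant, and under a common scale it is the interval of \cite{AM}. If $\mu$ is the true parameter, the theory of the Gaussian linear model shows that $\hat\theta(\mu)\sim N(\theta,\sigma_\mu^2)$ is independent of $X-\bar X\one$, where $\bar X$ is the sample mean. Moreover $(N-1)s(\mu)^2/\sigma_\mu^2\sim\chi_{N-1}^2$, and $I(\mu)$ has coverage exactly $1-\beta$. The variance of $\bar X$ is $v_\mu(T)/N^2\ge V_\mu$, and $1/V_\mu=\kappa(0)$. Hence Lemma~\ref{lem:spec}(a) gives
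\begin{equation}\label{eq:V}
V_\mu\asymp v_\mu(T)/N^2 .
\end{equation}

We measure the distance from the oracle of an estimator $\check\theta$ with standard error $\check s>0$ by
\begin{equation}\label{eq:D}
\cD_\mu(\check\theta,\check s)=\frac{|\check\theta-\hat\theta(\mu)|}{\sigma_\mu}+\Bigl|\log\frac{\check s}{\sigma_\mu}\Bigr| .
\end{equation}
Asymptotic equivalence to the oracle interval means that $\cD_\mu\to0$ in probability.

\section{Estimating the noise parameters}\label{sec:mle}

\begin{definition}\label{def:est}
Let $\Psi$ be a closed subset of $\cM$ that contains the true parameter $\mu$. The estimator $\hat\mu$ is a maximizer over $\Psi$ of
$$
\ell_N(\mu')=-\tfrac12\log\det\Sigma_{\mu'}-\tfrac12(X-\bar X\one)^\top\Sigma_{\mu'}^{-1}(X-\bar X\one),
$$
chosen as a measurable function of $X-\bar X\one$.
\end{definition}

Under a common scale this is the two-step estimator of \cite{AM}. Put $\cB_R(\mu)=\{\mu'\in\cM:\|\mu'-\mu\|_\mu\le R\}$, abbreviated $\cB_R$. Let $\Pi$ be an $(N-1)\times N$ matrix whose rows are an orthonormal basis of $\one^\perp$, and let $q_\mu$ be the density of $\Pi X$, which does not depend on $\theta$.

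\begin{lemma}\label{lem:balls}
Let $R\ge2$.
\begin{enumerate}
\item[(a)] If $\mu'\in\cB_R$, then $cR^{-4}\le v_{\mu'}/v_\mu\le KR^4$ on $[h,T]$, and $cR^{-4}\Sigma_\mu\preceq\Sigma_{\mu'}\preceq KR^4\Sigma_\mu$.
\item[(b)] If $\mu'\in\cM\setminus\cB_R$, then $\int q_\mu^{2/3}q_{\mu'}^{1/3}\le K\exp(-cR^{1/5})$.
\item[(c)] If $\mu',\mu''\in\cB_R$ and $t\ge\tau$, then
$$
\frac{|v_{\mu'}(t)-v_{\mu''}(t)|}{v_\mu(t)}\le K\,\frac{\|\mu'-\mu''\|_\mu}{\sqrt T}\,\log^{L-1}(2+t)\,(2+t)^{K(R/\sqrt T)^{1/L}} .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As a function of $\log t$, $\log(v_{\mu'}/v_\mu)$ is $2$-Lipschitz, and it is bounded at $t=1$. Hence $cN^{-2}\le v_{\mu'}/v_\mu\le KN^2$ on $[h,T]$ for every $\mu'\in\cM$. This suffices if $N\le KR^2$. Otherwise $t_1=cT/R^2\ge h$, the ratio lies in $[1/2,3/2]$ on $[h,t_1]$ by \eqref{eq:local}, and the Lipschitz property covers $[t_1,T]$. The matrix inequalities follow from Proposition~\ref{prop:norms} applied to $E_\mu(\mu')$ and $E_{\mu'}(\mu)$.

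(b) Let $E=E_\mu(\mu'-\mu)$ and $x=\|E\|\le KN^2$. Let $b_j$ be the eigenvalues of $I+E$, and put $S=\sum_j\min\{1,(b_j-1)^2\}$. We claim that $x\le K(1+S)^4$, and we may assume that $x$ is large. By Proposition~\ref{prop:norms}, $v_{\mu'}(t)\ge cx\,v_\mu(t)$ for some $t\in[h,T]$. Put $k=\lceil tx^{-1/4}/h\rceil$. Then $v_{\mu'}(kh)\ge c\sqrt x\,v_\mu(kh)$ by the Lipschitz property, and $n=\lfloor N/2k\rfloor\ge cx^{1/4}$.

By \eqref{eq:haar}, the Gram matrix of $y_{k,1},\dots,y_{k,n}$ under $\Sigma_{\mu'}$ has trace at least $cnv_{\mu'}(kh)$ and norm at most $Kv_{\mu'}(kh)$. So at least $cn$ of its eigenvalues exceed $cv_{\mu'}(kh)$. The Gram matrix under $\Sigma_\mu$ has norm at most $Kv_\mu(kh)$. By the min-max principle at least $cn$ of the $b_j$ exceed $2$, which proves the claim.

It follows that $cR^2\le\|E\|_{\HS}^2\le S\max\{1,x^2\}\le K(1+S)^9$. The eigenvalues $b_j'$ of $\Pi\Sigma_{\mu'}\Pi^\top$ relative to $\Pi\Sigma_\mu\Pi^\top$ interlace the $b_j$, so the corresponding sum is at least $S-2$. Therefore
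$$
\int q_\mu^{2/3}q_{\mu'}^{1/3}=\prod_j\Bigl(\frac{3(b_j')^{2/3}}{2b_j'+1}\Bigr)^{1/2}\le e^{-c(S-2)}\le K\exp(-cR^{1/5}).
$$

(c) The polynomial $\prod_{r\le m}(H-H_r)^2$ is nonnegative and vanishes at the atoms of $\mu$. By Lemma~\ref{lem:sparse}(a) and \eqref{eq:local}, its integral with respect to $\mu'$ is at most $KR/\sqrt T$. Each atom of $\mu'$ has mass at least $a_1$, so it lies below $H_m+K(R/\sqrt T)^{1/L}$. The same holds for $\mu''$. Now apply Lemma~\ref{lem:sparse}(a) to $\mu'-\mu''$ and $\phi(H)=t^{2H}$, and use \eqref{eq:local} again.
\end{proof}

We need two results from \cite{vdVW}. The first is Theorem~2.6.7 there. If a class of functions has envelope $\mathcal E$ and its subgraphs shatter no set of more than $d$ points, then, for every finite measure and $0<\delta<1$, it can be covered by $K_d\delta^{-2d}$ balls in $L^2$ of radius $\delta\|\mathcal E\|_{L^2}$. The second is the chaining bound of Corollary~2.2.5. Let $\psi_j(x)=\exp(x^j)-1$ with $j\in\{1,2\}$, and let the Orlicz norms $\|Y_s-Y_t\|_{\psi_j}$ of a separable process be bounded by a semimetric with diameter $D$ and covering numbers $\mathcal N(\delta)$. Then
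\begin{equation}\label{eq:chain}
\Bigl\|\sup_{s,t}|Y_s-Y_t|\Bigr\|_{\psi_j}\le K\int_0^D\log^{1/j}\bigl(1+\mathcal N(\delta)\bigr)\,d\delta .
\end{equation}
For a standard Gaussian vector $\xi$ and a symmetric matrix $B$ we write $Q(B)=\xi^\top B\xi-\tr B$. Diagonalizing $B$ shows that $\|Q(B)\|_{\psi_1}\le K\|B\|_{\HS}$.

\begin{proposition}\label{prop:entropy}
For $R\ge2$ and $0<\delta\le1$, the set $\cB_R$ can be covered by $K(R/\delta)^K$ sets of diameter at most $\delta$ for $\|\cdot\|_\mu$.
\end{proposition}

\begin{proof}
Consider the functions $v_{\mu'-\mu}/v_\mu$, $\mu'\in\cB_R$, in $L^2([h,T],T\,dt/t^2)$. If their subgraphs shatter $n$ points, the two alternating subsets give two functions whose difference has $n-1$ sign changes. Hence $n\le L$. It therefore suffices to find an envelope of norm at most $KR^2$.

\emph{Step 1: the interval $[t_0,T]$.} If $R^2\le cT$, Lemma~\ref{lem:balls}(c) gives the envelope $KRT^{-1/2}t^{1/3}$, whose squared norm is at most $KR^2$. Otherwise \eqref{eq:local} gives the envelope $KR\sqrt{t/T}$, whose squared norm is $KR^2\log(T/t_0)\le KR^4$.

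\emph{Step 2: a pointwise bound on $[h,t_0]$.} Here $v_\mu(t)\asymp t^{2H_1}$. Put $t=t_0e^{-s}$, $l=\log(t_0/h)$ and $G(s)=\sqrt T\,t^{-2H_1-1/2}v_{\mu'-\mu}(t)$. We may assume that $l>0$. Then $\|G\|_{L^2[0,l]}\le KR$, and we need an envelope for the functions $G$ in $L^2[0,l]$. We have
$$
G(s)=\sum_jb_j'e^{\gamma_j's}-\sum_{r\le m}b_re^{\gamma_rs},\qquad b_j'\ge c,
$$
where an atom $H$ gives the exponent $\frac12-2(H-H_1)\in[-3,3]$ and the primed terms come from $\mu'$. Let $p_\gamma$ be the probability density on $[0,l]$ proportional to $e^{2\gamma s/L}$. We claim that
\begin{equation}\label{eq:nik}
G(s)^2\le K\|G\|_{L^2[0,l]}^2\max_\gamma p_\gamma(s),\qquad0\le s\le l,
\end{equation}
where $\gamma$ runs over the exponents of $G$.

Let $J=[-s/L,(l-s)/L]$ and $k_\gamma(u)=e^{\gamma u}1_J(u)/\int_Je^{2\gamma y}dy$. Then $\int k_\gamma(u)e^{\gamma u}du=1$ and $\int k_\gamma^2=Lp_\gamma(s)$. Also $\int k_\gamma\le2$, because $0\in J$. The convolution of the measures $\delta_0-k_\gamma(u)\,du$ annihilates every $e^{\gamma u}$. Expanding it gives $G(s)=\int G(s+u)k(u)\,du$, where $k$ is a signed sum of fewer than $2^L$ convolution products of the $k_\gamma$, all supported in $[-s,l-s]$. Young's inequality and the Cauchy--Schwarz inequality now give \eqref{eq:nik}.

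\emph{Step 3: location of the exponents.} Let $\gamma'$ be one of the $\gamma_j'$. Suppose that $|\gamma'|\ge(L+1)/l$ and that $\gamma_r/\gamma'\notin[1/2,2]$ for all $r$. Let $u=1/|\gamma'|$, let $S_u$ be the shift by $u$, and apply to $G$ the operator
$$
\prod_{r\le m}\Bigl(\frac{S_u-e^{\gamma_ru}}{1+e^{\gamma_ru}}\Bigr)^2 .
$$
This is a combination of shifts by at most $Lu$, with coefficients whose absolute values sum to at most one. So the result has norm at most $KR$ in $L^2[0,u]$. The operator removes the terms coming from $\mu$ and multiplies the others by nonnegative numbers, and the multiplier of $e^{\gamma's}$ is at least $c$. Hence $c\sqrt u\le KR$, that is, $|\gamma'|\ge cR^{-2}$.

Thus every exponent of every $G$ satisfies $|\gamma|\le(L+1)/l$, or $cR^{-2}\le|\gamma|\le3$, or lies within a factor $2$ of some $\gamma_r$. In the first case $p_\gamma\le Kp_0$. Also $p_\gamma\le2p_{\tilde\gamma}$ whenever $1\le\gamma/\tilde\gamma\le2$. Hence the maximum in \eqref{eq:nik} is at most $K$ times the sum of $K\log R$ probability densities that do not depend on $\mu'$. This gives an envelope of squared norm at most $KR^2\log R$.
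\end{proof}

\begin{theorem}\label{thm:mle}
For every closed $\Psi\subset\cM$, every true parameter $(\theta,\mu)\in\mathbb R\times\Psi$ and every $R>0$,
$$
\Prob\bigl(\|\hat\mu-\mu\|_\mu>R\bigr)\le K\exp(-cR^{1/5}).
$$
The same bound holds for $\|\Sigma_\mu^{-1/2}\Sigma_{\hat\mu}\Sigma_\mu^{-1/2}-I\|_{\HS}$.
\end{theorem}

\begin{proof}
The second statement follows from the first by Proposition~\ref{prop:norms}.

\emph{Step 1: the likelihood on a small ball.} For $\mu_1\in\cM$ and a small constant $\delta_0$ put $Y_1=\sup\log(q_{\mu'}/q_{\mu_1})$, the supremum being over $\mu'\in\cB_{\delta_0}(\mu_1)$. We claim that $\int e^{2Y_1}q_{\mu_1}\le2$. Under $\mu_1$, let $\xi$ be the standardized vector $\Pi X$. Then $\log(q_{\mu'}/q_{\mu_1})$ is the sum of $-\frac12Q(B_{\mu'})$ and its own mean, which is nonpositive. Here $B_{\mu'}=(I+E')^{-1}-I$, and $E'$ is the compression of $E_{\mu_1}(\mu'-\mu_1)$ to a fixed hyperplane. By Proposition~\ref{prop:norms}, $\|E'\|\le1/2$ and $\|B_{\mu'}-B_{\mu''}\|_{\HS}\le K\|\mu'-\mu''\|_{\mu_1}$. By Proposition~\ref{prop:entropy} and \eqref{eq:chain}, $\|\sup|Q(B_{\mu'})|\|_{\psi_1}\le1$ if $\delta_0$ is small enough. This proves the claim.

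\emph{Step 2: removing the mean.} Under $N(0,\Sigma_{\mu'})$, the variables $\Pi x$ and $w_{\mu'}^\top x$ are independent. The Jacobian of this change of variables does not depend on $\mu'$, since $w_{\mu'}^\top\one=1$. Hence, up to a constant,
$$
\ell_N(\mu')=\log q_{\mu'}(\Pi X)-\tfrac12\log V_{\mu'}-\zeta_{\mu'},\qquad\zeta_{\mu'}=\frac{(\bar X-w_{\mu'}^\top X)^2}{2V_{\mu'}}\ge0 .
$$
By \eqref{eq:V}, $\Prob(\zeta_\mu>y)\le2e^{-cy}$. Let $R\ge2$. If $\hat\mu\in\cB_{2R}$ and $\zeta_\mu\le y$, then $\ell_N(\hat\mu)\ge\ell_N(\mu)$ and Lemma~\ref{lem:balls}(a) give $q_{\hat\mu}\ge cR^{-2}e^{-y}q_\mu$ at the point $\Pi X$.

\emph{Step 3: summing over a shell.} By Proposition~\ref{prop:entropy} and Lemma~\ref{lem:balls}(a), the shell $\cB_{2R}\setminus\cB_R$ is covered by $KR^K$ balls $\cB_{\delta_0}(\mu_i)$ with centres in the shell. Define $Y_i$ as in Step~1. By the inequalities of Markov and H\"older,
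\begin{align*}
\Prob\bigl(q_{\mu_i}e^{Y_i}\ge cR^{-2}e^{-y}q_\mu\bigr)&\le KRe^{y/2}\int q_\mu^{1/2}q_{\mu_i}^{1/2}e^{Y_i/2}\\
&\le KRe^{y/2}\Bigl(\int q_\mu^{2/3}q_{\mu_i}^{1/3}\Bigr)^{3/4}\Bigl(\int e^{2Y_i}q_{\mu_i}\Bigr)^{1/4}.
\end{align*}
By Lemma~\ref{lem:balls}(b), $\hat\mu$ lies in the shell with probability at most $KR^K\exp(y/2-cR^{1/5})+2e^{-cy}$. Take $y$ to be a small multiple of $R^{1/5}$ and sum over the dyadic shells.
\end{proof}

In the model of \cite{AM}, Theorem~\ref{thm:mle} yields bounds for the individual parameters. We allow indices below $1/2$ as well.

\begin{assumption}\label{ass:common}
The number $m$ is known, and $\Psi$ consists of the measures $\alpha^2\sum_{r\le m}\delta_{H_r}$ with $(\alpha^2,\bH)\in[a_1,a_2]\times\mathcal H$. Here $\mathcal H$ is a compact set of vectors with $H_-\le H_1<\dots<H_m\le H_+$.
\end{assumption}

Under this assumption we identify $\mu$ with $(\alpha^2,\bH)$. Constants may then also depend on a lower bound $\eta>0$ for the gaps $H_{r+1}-H_r$ on $\mathcal H$. Put $\Delta_r=H_r-H_1$ and
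$$
\Lambda_j(\Delta)=1+\int_{h\wedge1}^1t^{4\Delta-2}|\log t|^j\,dt,\qquad0\le j\le4,\quad|\Delta|\le1 .
$$
If $h\ge1/2$, then $\Lambda_j\asymp1$. If $h<1/2$, let $S$ have density proportional to $e^{(1-4\Delta)s}$ on $[0,|\log h|]$. Then $\Lambda_j\asymp\Lambda_0\E S^j$. Moreover $\E S^j\asymp\bar s^j$, where $\bar s=|\log h|$ for $\Delta\le1/4$ and $\bar s=\min\{|\log h|,(4\Delta-1)^{-1}\}$ otherwise; note that $c\le\bar s\le K\Lambda_0$. From this and direct integration,
\begin{equation}\label{eq:Lambda}
\Lambda_2\le K\Lambda_0^3,\qquad\Lambda_3\le K\Lambda_2^{3/2},\qquad T\Lambda_0(0)\asymp N,\qquad T\Lambda_j(\Delta_r)\le KNh^c\quad(r\ge2).
\end{equation}
Since $v_\mu(t)\asymp t^{2H_1}$ for $t\le1$ and $v_\mu(t)\asymp t^{2H_m}$ for $t\ge1$, we also have
\begin{equation}\label{eq:delta}
\|\delta_H\|_\mu^2\ge cT\Lambda_0(H-H_1)\quad(H_-\le H\le H_+),\qquad\|\delta_{H_r}\|_\mu^2\le KT\Lambda_0(\Delta_r).
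\end{equation}

\begin{lemma}\label{lem:param}
Under Assumption~\ref{ass:common}, let $\mu'=(\alpha'^2,\bH')\in\Psi\cap\cB_R$ with $R\ge2$.
\begin{enumerate}
\item[(a)] Each atom $H$ of one of the measures $\mu,\mu'$ is within $KR/\|\delta_H\|_\mu$ of an atom of the other.
\item[(b)] There is a constant $K_1$ such that, if $p\le m$ and $T\Lambda_0(\Delta_p)\ge K_1R^2$, then $|H_r'-H_r|<\eta/3$ for $r\le p$, and
$$
|H_1'-H_1|\le\frac{KR}{\sqrt N},\qquad|\alpha'^2-\alpha^2|\le\frac{KR(1+|\log h|)}{\sqrt N},\qquad|H_r'-H_r|\le\frac{KR}{\sqrt{T\Lambda_2(\Delta_r)}}\quad(2\le r\le p).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For the atom $H_r$ take $\phi(H)=\prod_s(H-H_s')\prod_{s\ne r}(H-H_s)$. Then $\phi\cdot(\mu-\mu')=\alpha^2\phi(H_r)\delta_{H_r}$, and $|\phi(H_r)|\ge c\min_s|H_r-H_s'|$ by separation. Apply the last inequality in \eqref{eq:local}. The atoms of $\mu'$ are treated in the same way.

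(b) For large $K_1$, part (a) and \eqref{eq:delta} show that each atom not exceeding $H_p$, of either measure, is at distance less than $\eta/3$ from an atom of the other. By separation, $H_r$ is matched with $H_r'$ for $r\le p$, and $|H_r'-H_r|\le KR/\sqrt{T\Lambda_0(\Delta_r)}$. This gives the bound for $H_1'$. Multiplying $\mu'-\mu$ by a smooth function that equals $1$ within $\eta/3$ of $H_r$ and $0$ beyond $2\eta/3$, we get
\begin{equation}\label{eq:pair}
\|\alpha'^2\delta_{H_r'}-\alpha^2\delta_{H_r}\|_\mu\le KR,\qquad r\le p .
\end{equation}
For $r=1$, \eqref{eq:local} at $t=h$ gives $|\alpha'^2h^{2H_1'}/(\alpha^2h^{2H_1})-1|\le KR/\sqrt N$. Taking logarithms gives the bound for $\alpha'^2$.

Let $2\le r\le p$ and $x=|H_r'-H_r|$. If $h\ge1/2$, the bound for $x$ is already proved, so let $h<1/2$. By \eqref{eq:Lambda} and \eqref{eq:delta}, $\|(\alpha'^2-\alpha^2)\delta_{H_r}\|_\mu\le KR$. Hence $\|\delta_{H_r'}-\delta_{H_r}\|_\mu\le KR$ by \eqref{eq:pair}, and therefore $T\Lambda_0(\Delta_r)\,\E\min\{1,x^2S^2\}\le KR^2$. The Paley--Zygmund inequality gives $\Prob(S\ge c\bar s)\ge c$, so
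$$
\min\{T\Lambda_0(\Delta_r),\ x^2T\Lambda_2(\Delta_r)\}\le KR^2 .
$$
For large $K_1$ the first term exceeds the right side, and the bound for $x$ follows.
\end{proof}

\section{Plug-in inference}\label{sec:plugin}

\subsection{The drift in the general model}
Put $\widehat\cD=\cD_\mu(\hat\theta(\hat\mu),s(\hat\mu))$ and $\widehat W=(\hat\theta(\hat\mu)-\theta)/s(\hat\mu)$. The variables $D=(\hat\theta(\hat\mu)-\hat\theta(\mu))/\sigma_\mu$ and $s(\hat\mu)$ are functions of $X-\bar X\one$, so they are independent of $\hat\theta(\mu)$. Therefore $\Prob(\widehat W\le x)=\E\,\Phi(xs(\hat\mu)/\sigma_\mu-D)$, where $\Phi$ is the standard normal distribution function, and
\begin{equation}\label{eq:kolm}
\sup_x|\Prob(\widehat W\le x)-\Phi(x)|\le\E\min\{1,\widehat\cD\}.
\end{equation}
The next two lemmas give the upper and the lower bounds for $\cD_\mu$. For $x\in\mathbb R^N$ we write $|x|_\mu^2=x^\top\Sigma_\mu x/V_\mu$.

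\begin{lemma}\label{lem:upper}
Let $\mu\in\cB\subset\cM$, and suppose that $b^{-1}\Sigma_\mu\preceq\Sigma_{\mu'}\preceq b\Sigma_\mu$ for all $\mu'\in\cB$. Put $d(\mu',\mu'')=\|E_\mu(\mu'-\mu'')\|$. Then $|w_{\mu'}-w_{\mu''}|_\mu\le K_b\,d(\mu',\mu'')$ on $\cB$. Suppose also that $\cB$ has $d$-diameter at most $\eps$ and can be covered by $(a/\delta)^K$ sets of $d$-diameter at most $\delta\eps$ for every $\delta\in(0,1]$, where $a\ge2$. Then, under $\mu$,
$$
\Bigl\|\sup_{\mu'\in\cB}\cD_\mu\bigl(\hat\theta(\mu'),s(\mu')\bigr)\Bigr\|_{L^2}\le K_b\bigl(\eps\sqrt{\log a}+N^{-1/2}\bigr).
$$
\end{lemma}

\begin{proof}
Let $e$ be the unit vector $V_\mu^{1/2}\Sigma_\mu^{-1/2}\one$, and let $E=E_\mu(\mu'-\mu)$. Then
$$
V_\mu^{-1/2}\Sigma_\mu^{1/2}w_{\mu'}=\frac{(I+E)^{-1}e}{e^\top(I+E)^{-1}e}.
$$
The right side is Lipschitz in $E$ on $\{b^{-1}I\preceq I+E\preceq bI\}$, which proves the first claim. The variable $(\hat\theta(\mu')-\hat\theta(\mu''))/\sigma_\mu$ is centred Gaussian with standard deviation $|w_{\mu'}-w_{\mu''}|_\mu$, so \eqref{eq:chain} bounds the first term of $\cD_\mu$. The logarithms of the eigenvalues of $I+E$ are at most $b\eps$ in absolute value, so $|\log(s(\mu')/s(\mu))|\le b\eps$. Finally, $\|\log(s(\mu)/\sigma_\mu)\|_{L^2}\le KN^{-1/2}$ by the chi-square law.
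\end{proof}

\begin{lemma}\label{lem:lower}
There is $c_0>0$ with the following property. Let $\mu,\mu'\in\cM$ satisfy $\|\mu'-\mu\|_\mu\le c_0$, and put $\varsigma=|w_{\mu'}-w_\mu|_\mu+|\log(\sigma_{\mu'}/\sigma_\mu)|$. Then, for every $\theta$ and all statistics $(\check\theta,\check s)$,
$$
\max\bigl\{\Prob_\mu(\cD_\mu\ge\varsigma/8),\ \Prob_{\mu'}(\cD_{\mu'}\ge\varsigma/8)\bigr\}\ge1/8 .
$$
The same holds if only the first terms of $\cD$ and $\varsigma$ are kept.
\end{lemma}

\begin{proof}
For small $c_0$, Proposition~\ref{prop:norms} gives $\sigma_{\mu'}\le2\sigma_\mu$ and, with Pinsker's inequality, a total variation distance of at most $1/4$. Under $\Prob_\mu$, the event $|\hat\theta(\mu')-\hat\theta(\mu)|\ge\frac12\sigma_\mu|w_{\mu'}-w_\mu|_\mu$ has probability greater than $1/2$. On this event $\cD_\mu+\cD_{\mu'}\ge\varsigma/4$ by the triangle inequality. Hence the two probabilities sum to at least $1/4$.
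\end{proof}

\begin{theorem}\label{thm:uniform}
Put $\bar\eps=T^{-1/2}\log^{2M-1}(2+T)$.
\begin{enumerate}
\item[(a)] For every closed $\Psi\subset\cM$, every $(\theta,\mu)\in\mathbb R\times\Psi$ and every $\beta\in(0,1)$,
$$
\E\min\{1,\widehat\cD\}+\sup_x|\Prob(\widehat W\le x)-\Phi(x)|+\bigl|\Prob(\theta\in I(\hat\mu))-(1-\beta)\bigr|\le K\bar\eps .
$$
\item[(b)] Let $h$ be fixed. There is $c_h>0$ such that, for all large $N$, every $\theta$ and all statistics $(\check\theta,\check s)$,
$$
\sup_{\mu\in\cM}\Prob_\mu\bigl(\cD_\mu(\check\theta,\check s)\ge c_h\bar\eps\bigr)\ge1/8 .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume that $T$ is large. Let $2\le R\le T^{1/4}$ and $\mu',\mu''\in\cB_R$. We use \eqref{eq:local} for $t\le t_0$ and Lemma~\ref{lem:balls}(c) for $t_0\le t\le T$, where the last factor is now bounded. Proposition~\ref{prop:norms} then gives
$$
\|E_\mu(\mu'-\mu'')\|\le K\bar\eps\,\|\mu'-\mu''\|_\mu .
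$$
By Proposition~\ref{prop:entropy}, Lemma~\ref{lem:upper} applies to $\cB_R$ with $b=2$, $\eps=KR\bar\eps$ and $a=KR$. Split the expectation according to the dyadic shell that contains $\hat\mu$. The Cauchy--Schwarz inequality and Theorem~\ref{thm:mle} give
$$
\E\min\{1,\widehat\cD\}\le K\bar\eps\sum_{R=2,4,8,\dots}R\sqrt{\log R}\,e^{-cR^{1/5}}+Ke^{-cT^{1/20}}\le K\bar\eps .
$$
The second term in (a) is bounded by \eqref{eq:kolm}. The same inequality for $\Psi=\{\mu\}$ shows that the Student distribution function is within $KN^{-1/2}$ of $\Phi$, and the bound for the coverage follows.

(b) Take a measure on $\mathbb R$ with $M$ distinct atoms and masses in $(a_1,a_2)$. The map from the masses and atoms to the moments of orders $0,\dots,L-1$ has a nonzero Jacobian, of confluent Vandermonde type. So there is a path $\nu_u$, $0\le u\le u_1$, of such measures along which the moments of order less than $L-1$ are constant and the moment of order $L-1$ grows at unit speed. The largest atoms of $\nu_0$ and $\nu_{u_1}$ are different. Otherwise their difference would have at most $L-1$ atoms and $L-1$ vanishing moments, and would be zero.

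Fix $H_0\in(H_-,H_+)$ and let $\mu_u$ be the image of $\nu_u$ under $y\mapsto H_0+ay/\log N$. For large $N$ it belongs to $\cM$. By \eqref{eq:V}, we can fix $a$ so large that $|\log(\sigma_{\mu_{u_1}}/\sigma_{\mu_0})|\ge1$ for all large $N$. We have $[\mu_{u'}-\mu_u]=(a/\log N)^{L-1}|u'-u|$, and Lemma~\ref{lem:sparse}(a) gives
$$
|v_{\mu_{u'}}(t)-v_{\mu_u}(t)|\le K_h\,[\mu_{u'}-\mu_u]\,\log^{L-1}(2+t)\,v_{\mu_u}(t),\qquad h\le t\le T .
$$
Hence $\|\mu_{u'}-\mu_u\|_{\mu_u}\le K_h|u'-u|/\bar\eps$. The path can therefore be cut into at most $K_h/\bar\eps$ steps to which Lemma~\ref{lem:lower} applies. On one of them $\log\sigma$ changes by at least $\bar\eps/K_h$.
\end{proof}

\subsection{The drift under a common scale}
In this subsection Assumption~\ref{ass:common} holds and $m\ge2$. For $\mu=(\alpha^2,\bH)$ let $\mu_y$ be the measure obtained by replacing $H_m$ by $y$. We first show that the oracle weights depend on $H_m$ even on a bounded horizon.

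\begin{lemma}\label{lem:weights}
Fix $\mu$, $T_1<\infty$ and $\delta>0$ with $H_m+\delta\le H_+$. There is $c_2>0$ such that, for all large $N$ and all $h$ with $T\le T_1$,
$$
\sup_{H_m\le y\le H_m+\delta}|w_{\mu_y}-w_\mu|_\mu\ge c_2 .
$$
\end{lemma}

\begin{proof}
Suppose that the supremum tends to zero along a sequence with $N\to\infty$ and $T\to T_\infty\in[\tau,T_1]$. Then $V_\mu\asymp N^{-2}$, and $\Sigma_{\mu_y}\asymp\Sigma_\mu$ as quadratic forms by Proposition~\ref{prop:norms}. Take $g\in C_c^\infty(0,1)$ with $\int g=1$. Let $\nabla^2$ denote the central second difference in $j$, and put $u_j=N\nabla^2g(j/N)$. Then $\one^\top u=0$ and $\sum_j|u_j|\le K$ for large $N$.

The matrix $C_z=(h^{2z}\gamma_z(k-j))_{k,j}$ is holomorphic in $\operatorname{Re}z>0$. Summation by parts gives
$$
x_k(z):=N^2(C_zu)_k=\frac{T^{2z}}2\sum_j\Bigl|\frac{k-j}N\Bigr|^{2z}N^2\nabla^2u_j .
$$
The second and third differences of $u$ are $O(N^{-3})$ and $O(N^{-4})$. Hence $x_k(z)=O(1)$ and $x_{k+1}(z)-x_k(z)=O(1/N)$, locally uniformly in $z$. Therefore $|e_\lambda^*x(z)|=O(\min\{N,1/|\lambda|\})$. Since $F_\mu\ge ch^{2H_1}|\lambda|^{1-2H_1}$, Lemma~\ref{lem:spec}(a) gives $x(z)^*\Sigma_\mu^{-1}x(z)=O(N^2)$. So the holomorphic functions $\varphi_N(z)=w_\mu^\top x(z)$ are locally bounded, and by Montel's theorem a subsequence converges to a holomorphic function $\varphi$.

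Since $\one^\top u=0$, we have $w_{\mu_y}^\top\Sigma_{\mu_y}u=w_\mu^\top\Sigma_\mu u=0$. Hence
$$
\alpha^2\bigl(\varphi_N(y)-\varphi_N(H_m)\bigr)=N^2(w_\mu-w_{\mu_y})^\top\Sigma_{\mu_y}u .
$$
The bound on $x_k$ gives $u^\top\Sigma_{\mu_y}u=O(N^{-2})$, so the right side tends to zero by the Cauchy--Schwarz inequality. Thus $\varphi$ is constant on a segment, and therefore on the half-plane. But $\gamma_1(k)=1$ gives $\varphi(1)=0$, whereas $\gamma_2(k)=6k^2+1$ gives $x_k(2)=12N^3h^4\sum_jg(j/N)$ and $\varphi(2)=12T_\infty^4$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{ass:common} hold with $m\ge2$, and put
$$
\eps(\mu)=\frac{\log(2+T)}{\sqrt{T\Lambda_2(H_m-H_1)}} .
$$
\begin{enumerate}
\item[(a)] The variables $\widehat\cD/\eps(\mu)$ are bounded in probability, uniformly in $N$, $h$, $\theta$ and $\mu\in\Psi$.
\item[(b)] For every nonempty open set $\mathcal U\subset\mathbb R^{m+1}$ contained in $\Psi$ there is $c_{\mathcal U}>0$ such that, for all large $N$, all $h$ and $\theta$, and all statistics $(\check\theta,\check s)$,
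$$
\sup_{\mu\in\mathcal U}\Prob_\mu\bigl(\cD_\mu(\check\theta,\check s)\ge c_{\mathcal U}\,\eps(\mu)\bigr)\ge1/8 .
$$
\item[(c)] Let $\mu$ be an interior point of $\Psi$, and let $N\to\infty$ with $h=h_N$. If $T\to\infty$ or $H_m-H_1\le1/4$, then $\widehat\cD\to0$ in probability, $\widehat W\dto N(0,1)$ and $\Prob(\theta\in I(\hat\mu))\to1-\beta$. Otherwise, for every sequence of estimators $\check\theta$, every neighbourhood of $\mu$ contains a point $\mu'$ under which $(\check\theta-\hat\theta(\mu'))/\sigma_{\mu'}$ does not tend to zero in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thm:mle}, it suffices to fix $R\ge2$ and to show that the supremum of $\cD_\mu(\hat\theta(\mu'),s(\mu'))$ over $\cB=\Psi\cap\cB_R$ has expectation at most $K_R\eps(\mu)$. By Lemma~\ref{lem:balls}(a) and Propositions~\ref{prop:norms} and~\ref{prop:entropy}, Lemma~\ref{lem:upper} always gives the bound $K_R$. If $T\Lambda_0(\Delta_m)<K_1R^2$, then $\eps(\mu)\ge c_R$ by \eqref{eq:Lambda}, and we are done.

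Otherwise $\cB$ lies in the box described in Lemma~\ref{lem:param}(b) with $p=m$. On the convex hull of $\cB$ and for $h\le t\le T$ we have
$$
|\log t|\,t^{2H_1'}\le K_R\log N\,v_\mu(t),\qquad|\log t|\,t^{2H_r'}\le K_R\log(2+T)\,v_\mu(t)\quad(r\ge2).
$$
For the second bound use $H_r'\ge H_1+2\eta/3$ when $t\le1$, and $|H_r'-H_r|\le KR/\sqrt T$ when $t\ge1$. By the mean value theorem and Proposition~\ref{prop:norms},
$$
\|E_\mu(\mu'-\mu'')\|\le K_R\Bigl(|\alpha'^2-\alpha''^2|+\log N\,|H_1'-H_1''|+\log(2+T)\sum_{r\ge2}|H_r'-H_r''|\Bigr).
$$
Now $\Lambda_2(\Delta_r)\ge\Lambda_2(\Delta_m)$. Also $N^{-1/2}\log N\le K\eps(\mu)$, by \eqref{eq:Lambda} and the inequality $\log N\le K(1+|\log h|)\log(2+T)$. So each side of the box contributes at most $K_R\eps(\mu)$, and Lemma~\ref{lem:upper} gives the claim.

(b) Constants may now depend on $\mathcal U$. Take $\mu\in\mathcal U$ and $\delta>0$ such that $\mu_y\in\mathcal U$ for $H_m\le y\le H_m+2\delta$. For $0\le y'-y\le T^{-1/2}$ and $h\le t\le T$ we have $|t^{2y'}-t^{2y}|\le K(y'-y)|\log t|\,t^{2y}$, and hence
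$$
\|\mu_{y'}-\mu_y\|_{\mu_y}\le K(y'-y)\sqrt{T\Lambda_2(y-H_1)} .
$$
Put $y_0=H_m$ and $y_{i+1}=y_i+c_1(T\Lambda_2(y_i-H_1))^{-1/2}$, and stop at the first $y_n\ge H_m+\delta$. If $c_1$ is small, all the $\mu_{y_i}$ lie in $\mathcal U$ and Lemma~\ref{lem:lower} applies to each step. Let $\varsigma_i$ be the value of $\varsigma$ for the $i$th step. We claim that
\begin{equation}\label{eq:sum}
\sum_{i<n}\varsigma_i\ge c\log(2+T).
\end{equation}
If $T$ exceeds a large constant $T_1$, this holds because $\log(\sigma_{\mu_{y_n}}/\sigma_\mu)\ge\delta\log T-K$ by \eqref{eq:V}. Let $T\le T_1$. Then the norms $|\cdot|_{\mu_y}$ are uniformly equivalent, and $y\mapsto w_{\mu_y}$ is uniformly Lipschitz by Proposition~\ref{prop:norms} and Lemma~\ref{lem:upper}. For small $c_1$, Lemma~\ref{lem:weights} therefore gives an $i$ with $|w_{\mu_{y_i}}-w_\mu|_\mu\ge c_2/2$, and \eqref{eq:sum} follows from the triangle inequality.

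The steps have total length at most $2\delta$. So for some $i$ we have $\varsigma_i\ge c\log(2+T)(y_{i+1}-y_i)=cc_1\eps(\mu_{y_i})$. By \eqref{eq:Lambda}, $\Lambda_2^{-1/2}$ is Lipschitz in $\Delta$, and therefore $\eps(\mu_{y_{i+1}})\le K\eps(\mu_{y_i})$. Lemma~\ref{lem:lower} now proves (b).

(c) If $T\to\infty$, then $\eps(\mu)\to0$. Along a subsequence with $T$ bounded we have $h\to0$, so $\Lambda_2(\Delta_m)\to\infty$ when $\Delta_m\le1/4$. The first statement thus follows from (a) and \eqref{eq:kolm}. In the remaining case $\Delta_m>1/4$, and $T\le T_1$ along a subsequence for some $T_1$. Then $\Lambda_2(y-H_1)$ is bounded for $y\ge H_m$, so in the proof of (b) we can take steps of a fixed small length. The finitely many points $y_i$ then do not depend on $N$, and for $T\le T_1$ the proof uses only the first terms of $\varsigma$ and $\cD$. Hence one of the points $\mu'=\mu_{y_i}$ satisfies $\Prob_{\mu'}(|\check\theta-\hat\theta(\mu')|\ge c\sigma_{\mu'})\ge1/8$ for infinitely many $N$.
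\end{proof}

\begin{remark}\label{rem:rates}
For a fixed mesh, $\eps(\mu)\asymp N^{-1/2}\log N$. This is the bound obtained for the standard error in \cite[Theorem~5.2]{AM}, where no rate is stated for the drift estimator and no lower bound is given. For a fixed horizon and a fixed $\Delta=H_m-H_1$,
$$
\eps(\mu)\asymp\begin{cases}N^{2\Delta-1/2}/\log N,&\Delta<1/4,\\(\log N)^{-3/2},&\Delta=1/4,\\1,&\Delta>1/4.\end{cases}
$$
For $m=1$ the proof of (a) gives the bound $N^{-1/2}\log N$ for every mesh.
\end{remark}

\subsection{The scale}
In this subsection Assumption~\ref{ass:common} holds with $m\ge1$, the true parameter $\mu=(\alpha^2,\bH)$ is a fixed interior point of $\Psi$, and $N\to\infty$ with $h=h_N\to0$. Constants may depend on $\mu$ and on a fixed radius $R\ge2$. A dot denotes a derivative in $H$.

Let $p$ be the number of indices with $H_r-H_1<1/4$, and put
$$
\varphi_0=\frac{\dot f_{H_1}}{f_{H_1}},\qquad\varphi_r=\frac{f_{H_r}}{f_{H_1}}\quad(1\le r\le p),\qquad v_*=\min_{b\in\mathbb R^p}\Bigl\|\varphi_0-\sum_{r=1}^pb_r\varphi_r\Bigr\|_2^2 .
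$$
By \eqref{eq:chi}, $\partial_H^jf_H/f_{H_1}$ is of exact order $|\lambda|^{-2(H-H_1)}|\log|\lambda||^j$ at the origin. Hence these functions are linearly independent, and a finite combination of them is square integrable if and only if it involves only indices $H<H_1+1/4$. In particular the Gram matrix $\mathsf G$ of $\varphi_0,\dots,\varphi_p$ is invertible, $v_*>0$, and $(\mathsf G^{-1})_{00}=1/v_*$.

The inflation factor of \cite{AM} can be written as
$$
\VIF_h(\bH)=\Bigl(\min_{b\in\mathbb R^m}\Bigl\|1-\sum_rb_r\,\partial_{H_r}\log F_\mu\Bigr\|_2^2\Bigr)^{-1};
$$
this is the Schur complement computed in the proof of their Theorem~5.4. For $\bH'\in\mathcal H$ put $\pi'=h^{2H_1'}f_{H_1'}/\sum_rh^{2H_r'}f_{H_r'}$, and write $\pi_0$ for this function when $\bH'=\bH$. Then
\begin{equation}\label{eq:pi}
0\le1-\pi'(\lambda)\le\min\{1,K(h/|\lambda|)^{2\eta}\},\qquad\|1-\pi'\|_2\le Kh^c .
\end{equation}
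We also write $k_N=\alpha^2h^{2H_1}$, so that $\pi_0F=k_Nf_{H_1}$.

\begin{lemma}\label{lem:trace}
Let $G$ and $G'$ be symbols depending on $N$. Suppose that $\phi_G\to\phi$ in $L^2$, $\omega_G=o(\sqrt N)$, $\|\phi_{G'}\|_2=O(1)$ and $\omega_{G'}=O(\sqrt N)$. Then $N^{-1}\tr\bigl(A(G)A(G')\bigr)-\langle\phi,\phi_{G'}\rangle\to0$.
\end{lemma}

\begin{proof}
We have $\omega_F\le K$ by Lemma~\ref{lem:spec}(c). By Lemma~\ref{lem:spec}(b) and approximation in $L^2$, we may therefore assume that $G=\phi F$ with an even trigonometric polynomial $\phi$. The part of $G'$ on $|\lambda|\le1/N$ contributes at most $\omega_{G'}\sup|\phi|$ to the trace. By \eqref{eq:U}, the rest equals
$$
\int\phi\,\phi_{G'}\,\kappa F\,d\lambda-\tr\bigl(U^*\phi_{G'}(I-UU^*)\phi U\bigr).
$$
The operator $(I-UU^*)\phi U$ is bounded and has rank at most twice the degree of $\phi$. Also $\|\phi_{G'}U\|_{\HS}=O(\sqrt N)$, so the last trace is $O(\sqrt N)$.

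It remains to show that $b_N=2\pi N^{-1}\kappa F\,1_{\{|\lambda|>1/N\}}$ tends to $1$ in $L^2$. These functions are uniformly bounded by Lemma~\ref{lem:spec}(a). Their means tend to $1$, since $\int\kappa F=N$ and $\omega_F\le K$. Moreover $b_N\le\pi_0^{-1}f_{H_1}\cdot(\mathcal F_N*f_{H_1}^{-1})$, and the right side tends to $1$ for $\lambda\ne0$ by Fej\'er's theorem and \eqref{eq:pi}. These three facts give the convergence.
\end{proof}

For $\mu'=(\alpha'^2,\bH')$ define the local coordinates $z=z(\mu')\in\mathbb R^{p+1}$ by
$$
z_0=\sqrt N(H_1'-H_1),\qquad z_r=\sqrt N\bigl(\alpha'^2h^{2H_r'}-\alpha^2h^{2H_r}\bigr)/k_N\quad(1\le r\le p).
$$

\begin{lemma}\label{lem:local}
Let $\mu'=\mu_N'$ be any sequence in $\Psi\cap\cB_R$, and put $G'=\sqrt N(F_{\mu'}-F)$.
\begin{enumerate}
\item[(a)] $|\alpha'^2-\alpha^2|+\sum_{r\le p}|H_r'-H_r|=O(N^{-c})$, and $\liminf H_r'\ge H_1+1/4$ for $r>p$.
\item[(b)] The sequences $z(\mu')$, $\|\phi_{G'}\|_2$ and $\omega_{G'}/\sqrt N$ are bounded, and $\phi_{G'}-\sum_{i=0}^pz_i\varphi_i\to0$ weakly in $L^2$.
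\item[(c)] $\VIF_h(\bH')/\log^2h\to4/v_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $r\le p$ we have
\begin{equation}\label{eq:visible}
T\Lambda_j(\Delta_r)\asymp Nh^{4\Delta_r}|\log h|^j\ge cN^{1-4\Delta_r},
\end{equation}
so Lemma~\ref{lem:param}(b) gives the first claim. Suppose that $H_{p+1}'\le H_1+1/4-c$ along a subsequence. By Lemma~\ref{lem:param}(a) and \eqref{eq:delta}, $H_{p+1}'$ is then within $o(1)$ of some $H_r$, necessarily with $r\le p$. This contradicts $H_{p+1}'\ge H_p'+\eta$.

(b) The bounds for $\phi_{G'}$ and $\omega_{G'}$ follow from Lemma~\ref{lem:spec}(c) and \eqref{eq:local}. Put $\nu_N=\sqrt N\,h^{2H}(\mu'-\mu)/k_N$, so that $G'/F=\pi_0\int f_H\,d\nu_N/f_{H_1}$. By \eqref{eq:local} at $t=h$, $[\nu_N]$ is bounded. Using smooth cutoffs, split $\nu_N$ into its parts near $H_1,\dots,H_p$ and a remainder $\nu_N''$. All these parts are bounded for $[\,\cdot\,]$. The $r$th part has mass $z_r$, and $z_0$ is bounded by Lemma~\ref{lem:param}(b). So $z$ is bounded.

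The integral of $f_H$ with respect to the $r$th part is
$$
z_rf_{H_r'}+\sqrt N\,h^{2\Delta_r}(f_{H_r'}-f_{H_r}).
$$
Fix $\lambda\ne0$. For $r=1$ the second term is $z_0\dot f_{H_1}+o(1)$. For $2\le r\le p$ it is $O(1/|\log h|)$, by Lemma~\ref{lem:param}(b) and \eqref{eq:visible}. By Lemma~\ref{lem:sparse}(b) and part (a), every subsequence has a further subsequence along which $z$ converges and $\int f_H\,d\nu_N''/f_{H_1}$ converges pointwise to a combination of functions $\partial_H^jf_H/f_{H_1}$ with $H\ge H_1+1/4$. By Fatou's lemma this combination is square integrable, so it is zero. Hence $\phi_{G'}-\sum_iz_i\varphi_i\to0$ pointwise. This sequence is bounded in $L^2$, so it also converges weakly.

(c) At $\mu'$, the function $\partial_{H_r}\log F_{\mu'}$ is a nonzero multiple of
$$
u_r=\pi'\,\frac{f_{H_r'}+\dot f_{H_r'}/(2\log h)}{f_{H_1'}} .
$$
Put $u_0=2\log h\,(u_1-1)$. Then
$$
\frac{4\log^2h}{\VIF_h(\bH')}=\min_{b\in\mathbb R^m}\Bigl\|u_0-\sum_{r=1}^mb_ru_r\Bigr\|_2^2 .
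$$
By (a), \eqref{eq:pi} and dominated convergence, $u_i\to\varphi_i$ pointwise and in $L^2$ for $0\le i\le p$. So the upper limit of the minimum is at most $v_*$.

For the lower limit, pass to a subsequence along which $\bH'\to\bH^\infty\in\mathcal H$. Then $u_r\to f_{H_r^\infty}/f_{H_1}$ pointwise for $1\le r\le m$. The minimizers $b$ are bounded; otherwise, dividing by $|b|$ and using Fatou's lemma, we would get a nontrivial linear relation between the $f_{H_r^\infty}$. So we may assume that $b\to b^\infty$. By Fatou's lemma, the lower limit is at least $\|\varphi_0-\sum_rb_r^\infty f_{H_r^\infty}/f_{H_1}\|_2^2$. By (a), this is finite only if $b_r^\infty=0$ for $r>p$, and then it is at least $v_*$.
\end{proof}

Write $\hat\mu=(\hat\alpha^2,\hbH)$. The chi-square interval and the corrected interval of \cite{AM} are
$$
J_\alpha=\Bigl[\frac{N\tilde\alpha^2}{\chi^2_{N-1,1-\beta/2}},\frac{N\tilde\alpha^2}{\chi^2_{N-1,\beta/2}}\Bigr],\qquad
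J_\alpha^{\mathrm c}=\Bigl[\tilde\alpha^2\exp\Bigl(\mp\Phi^{-1}(1-\beta/2)\sqrt{2\VIF_h(\hbH)/N}\Bigr)\Bigr],
$$
where $\tilde\alpha^2=N^{-1}\hat\alpha^2\min_b(X-b\one)^\top\Sigma_{\hat\mu}^{-1}(X-b\one)$ is the GLS scale estimator at $\hbH$.

\begin{theorem}\label{thm:scale}
Let Assumption~\ref{ass:common} hold with $\mathcal H$ convex, let $\mu$ be an interior point of $\Psi$, and let $h\to0$ with $Nh\ge\tau$. Then
$$
\sqrt N(\hat H_1-H_1)\dto N\Bigl(0,\frac2{v_*}\Bigr),\qquad\frac{\sqrt N}{|\log h|}\log\frac{\tilde\alpha^2}{\alpha^2}\dto N\Bigl(0,\frac8{v_*}\Bigr),
$$
and $\VIF_h(\hbH)/\log^2h\to4/v_*$ in probability. Consequently $\Prob(\alpha^2\in J_\alpha)\to0$ and $\Prob(\alpha^2\in J_\alpha^{\mathrm c})\to1-\beta$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:mle} we may fix $R$ and work on the event that $\hat\mu\in\cB=\Psi\cap\cB_R$. Lemma~\ref{lem:local} holds along every sequence, so its conclusions are uniform on $\cB$. In particular it gives the limit of $\VIF_h(\hbH)$. Passing to subsequences, we may assume that $T$ is bounded or tends to infinity.

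\emph{Step 1: the score.} Put $\xi=\Sigma^{-1/2}(X-\theta h\one)$. Then $\Sigma^{-1/2}(X-\bar X\one)=P\xi$, where $I-P=N^{-1}\Sigma^{-1/2}\one\one^\top\Sigma^{1/2}$ has rank one, and has bounded norm by \eqref{eq:V}. For $\mu'\in\cB$ let $E=E_\mu(\mu'-\mu)$; both $\|E\|_{\HS}$ and $\|(I+E)^{-1}\|$ are bounded. Let $\partial$ be a directional derivative at $\mu'$, and put $A=A(\partial F_{\mu'})$. Then
$$
2\,\partial\ell_N(\mu')=\xi^\top B\xi-\tr\bigl((I+E)^{-1}A\bigr),\qquad B=P^\top(I+E)^{-1}A(I+E)^{-1}P .
$$
We have $\|B-A\|_{\HS}\le K\|A\|$ and $|\tr B-\tr((I+E)^{-2}A)|\le K\|A\|$. Also
$$
(I+E)^{-2}-(I+E)^{-1}=-E+E^2(2I+E)(I+E)^{-2},
$$
and the last term has bounded trace norm. Hence
\begin{equation}\label{eq:score}
2\,\partial\ell_N(\mu')=Q(A)-\tr(AE)+Q(B-A)+O(\|A\|).
\end{equation}
All the families of matrices $B'(\mu')$ to which we apply $Q$ are Lipschitz in $\mu'$ with constant at most $N^K$. Indeed, their factors and the derivatives of these are polynomially bounded, since $h\ge\tau/N$ and $\|\Sigma^{-1}\|\le\sup\kappa\le N^K$. A union bound over a polynomially fine grid therefore gives
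\begin{equation}\label{eq:grid}
\sup_{\cB}|Q(B')|=O_p\Bigl(\log N\sup_{\cB}\|B'\|_{\HS}+N^{-1}\Bigr).
\end{equation}

\emph{Step 2: the regular directions.} Define the directional derivatives $\partial_0,\dots,\partial_p$ at $\mu'$ through the symbols $G_i=\partial_iF_{\mu'}$, where
$$
G_0=\partial_{H_1}F_{\mu'}-2\log h\,F_{\mu'},\qquad G_1=F_{\mu'},\qquad G_r=k_N\Bigl(f_{H_r'}+\frac{\dot f_{H_r'}}{2\log h}\Bigr)\quad(2\le r\le p).
$$
They are combinations of the partial derivatives in $\alpha^2,H_1,\dots,H_p$, with coefficients of size $O(|\log h|+h^{-2\Delta_p})=O(N^{1/2-c})$. Put $A_i(\mu')=N^{-1/2}A(G_i)$. We claim that
\begin{equation}\label{eq:Ai}
\|A_i(\mu)\|+\sup_{\mu'\in\cB}\|A_i(\mu')-A_i(\mu)\|_{\HS}=O(N^{-c}),
\end{equation}
and that at $\mu'=\mu$ we have $\phi_{G_i}\to\varphi_i$ in $L^2$ and $\omega_{G_i}=o(\sqrt N)$.

Fix $a$ with $2\Delta_p<a<\min\{1/2,2-2H_1\}$. If $|G|\le k_N|\lambda|^{1-2H_1-a}$, then $F\ge k_Nf_{H_1}$ and Lemma~\ref{lem:spec} give
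$$
|\phi_G|\le K|\lambda|^{-a},\qquad\omega_G+\|A(G)\|\le KN^a,\qquad\|A(G)\|_{\HS}\le K\sqrt N .
$$
Up to a constant, this applies to $k_N\partial_H^jf_H$ for $j\le2$ and $H$ near one of $H_1,\dots,H_p$. The claims for $2\le i\le p$ now follow from the mean value theorem, Lemma~\ref{lem:local}(a) and dominated convergence. Those for $i=1$ follow from $A(G_1)=I+E$ and $\omega_F\le K$. For $i=0$ we use in addition
$$
\partial_{H_1}F_{\mu'}=(1+z_1/\sqrt N)\,k_N\bigl(2\log h\,f_{H_1'}+\dot f_{H_1'}\bigr),\qquad|\log h|\le K\log N .
$$
At $\mu'=\mu$ this gives $G_0/F=\pi_0\varphi_0-2\log h\,(1-\pi_0)$, which tends to $\varphi_0$ in $L^2$ by \eqref{eq:pi}.

By Lemma~\ref{lem:trace}, $\tr(A_i(\mu)A_j(\mu))\to\mathsf G_{ij}$. Since $\|A_i(\mu)\|\to0$, diagonalization of linear combinations and Lyapunov's theorem show that $\Xi_N=(Q(A_i(\mu)))_{0\le i\le p}$ converges in law to $N(0,2\mathsf G)$. Also $E=N^{-1/2}A(G')$, so Lemmas~\ref{lem:trace} and~\ref{lem:local}(b) give $\tr(A_i(\mu)E)=(\mathsf Gz(\mu'))_i+o(1)$. Combining this with \eqref{eq:score}--\eqref{eq:Ai}, we obtain, uniformly on $\cB$,
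\begin{equation}\label{eq:linear}
2N^{-1/2}\bigl(\partial_i\ell_N(\mu')\bigr)_{0\le i\le p}=\Xi_N-\mathsf Gz(\mu')+o_p(1).
\end{equation}

\emph{Step 3: the left side of \eqref{eq:linear} is negligible at $\hat\mu$.} If $T\to\infty$, then $\hat\mu$ is an interior point for large $N$ by Lemma~\ref{lem:param}(b), and the gradient vanishes there. If $T$ is bounded, $\hat\mu$ may lie on the boundary. Let $\nabla'$ be the gradient in $(\alpha^2,H_1,\dots,H_p)$ and $\nabla''$ the gradient in the other indices. For $r>p$, Proposition~\ref{prop:norms} applied to difference quotients and Lemma~\ref{lem:local}(a) give
$$
\|A(\partial_{H_r}F_{\mu'})\|_{\HS}^2\le K\Lambda_2(H_r'-H_1)\le N^{o(1)} .
$$
By \eqref{eq:score} and \eqref{eq:grid}, $\nabla''\ell_N(\hat\mu)=O_p(N^{o(1)})$. The set $\Psi$ is convex and contains a ball of some radius $\delta$ around $\mu$. Hence $\nabla\ell_N(\hat\mu)\cdot(\mu+\delta e-\hat\mu)\le0$ for every unit vector $e$, and so
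$$
\delta\,|\nabla\ell_N(\hat\mu)|\le\nabla\ell_N(\hat\mu)\cdot(\hat\mu-\mu)\le O(N^{-c})\,|\nabla'\ell_N(\hat\mu)|+K|\nabla''\ell_N(\hat\mu)| .
$$
Thus $\nabla'\ell_N(\hat\mu)=O_p(N^{o(1)})$. The coefficients of the $\partial_i$ are $O(N^{1/2-c})$, so the left side of \eqref{eq:linear} is $o_p(1)$ at $\hat\mu$.

\emph{Step 4: conclusion.} We have shown that $z(\hat\mu)=\mathsf G^{-1}\Xi_N+o_p(1)\dto N(0,2\mathsf G^{-1})$. The coordinate $z_0$ gives the limit law of $\hat H_1$. Since $z_1(\hat\mu)=O_p(1)$,
$$
\log(\hat\alpha^2/\alpha^2)=2|\log h|\,(\hat H_1-H_1)+O_p(N^{-1/2}).
$$
With probability tending to one, $\hat\alpha^2\in(a_1,a_2)$, so the likelihood equation for the scale holds. The Pythagorean identity then gives $\tilde\alpha^2=\hat\alpha^2(1-2\zeta_{\hat\mu}/N)$, with $\zeta$ as in the proof of Theorem~\ref{thm:mle}. Moreover $\zeta_{\hat\mu}=O_p(1)$, by \eqref{eq:V}, Lemma~\ref{lem:balls}(a) and Lemma~\ref{lem:upper} applied to $\cB_R$. This proves the limit law of $\tilde\alpha^2$. On the logarithmic scale the endpoints of $J_\alpha$ are within $O(N^{-1/2})$ of $\log\tilde\alpha^2$, so its coverage tends to zero. The statement for $J_\alpha^{\mathrm c}$ follows from Slutsky's lemma.
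\end{proof}

\begin{remark}\label{rem:scale}
For $m=1$, $v_*$ is the constant $v_H$ of \cite{AM}, and the rate $\sqrt N/|\log h|$ is the one found for a centred fBm in \cite{BF}. For $m\ge2$, a component with $H_r-H_1<1/4$ enters $v_*$ although its share of the variance of an increment tends to zero. A component with $H_r-H_1\ge1/4$ does not enter. When $T$ is bounded and $H_m-H_1>1/4$, the corrected scale interval is thus valid even though, by Theorem~\ref{thm:sharp}(c), the oracle drift estimator cannot be reproduced.
\end{remark}

\section{Concluding remarks}\label{sec:concl}

Plug-in inference for the drift depends on the accuracy of the fitted covariance matrix and does not require accurate estimates of the individual indices. Coinciding indices and an unknown number of components therefore cost only a power of $\log T$, and on a growing horizon the Student interval is uniformly valid. On a bounded horizon with a common scale, the oracle can be matched exactly when the spread of the indices is at most $1/4$, in the sense of Theorem~\ref{thm:sharp}(c). The corrected scale interval needs no condition on the spread.

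Our lower bounds concern the distance \eqref{eq:D} from the oracle. They do not show that the bound on the coverage error is optimal, and we have not determined the limiting coverage of the Student interval when $T$ is bounded and $H_m-H_1>1/4$. The lower bound $a_1$ on the squared scales is used in Lemma~\ref{lem:balls} and Proposition~\ref{prop:entropy}, so components with vanishing scales are not covered. Finally, Theorem~\ref{thm:scale} assumes separated indices, and the law of the scale estimator when indices coincide remains open.

\end{document}
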